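# A characterization of $C^{1,1}$ functions via lower derivatives in uncertain directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednařík and Pastor showed that a function on $\mathbb R^N$ is $C^{1,1}$ if its lower Dini derivatives at any two points $y,z$, taken along the chord $z-y$, differ by $O(\|z-y\|^2)$. We ask which directions can replace the chord. To each $v\ne0$ we attach a compact convex set $\Gamma(v)\not\ni0$, homogeneous and upper semicontinuous in $v$, and we require the estimate only for one unspecified direction from $\Gamma(z-y)$. We consider functions with finite lower Dini derivatives, not assumed continuous or measurable. For them, the condition characterizes the class $C^{1,1}$ if and only if no nonzero quadratic form satisfies it with constant zero. We also obtain the best Lipschitz constant of the gradient. In particular, the direction may deviate from the chord by any fixed acute angle.

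**Keywords:** $C^{1,1}$ function, lower Dini derivative, $\tilde\ell$-stability, epi-convergence, Borsuk–Ulam theorem

**MSC 2020:** 26B05, 26B35, 49J52

## 1. Introduction

Bednařík and Pastor [2] call a function $\tilde\ell$-stable if, near a given point, its lower directional derivatives at any $y,z$ in the direction $z-y$ differ by at most $L\|z-y\|^2$. In [3] they proved that such functions are $C^{1,1}$. We ask whether the chord $z-y$ matters here. Which other directions would do, and must the direction be known exactly?

We write $S$ for the unit sphere of $\mathbb R^N$, and $B(x,r)$, $\bar B(x,r)$ for open and closed balls. A function is $C^{1,1}$ if it is differentiable and its gradient is locally Lipschitz. For $f$ defined on an open set $U\subset\mathbb R^N$, put
$$f^\ell(x;h)=\liminf_{t\to0+}\frac{f(x+th)-f(x)}{t}.$$
We say that $f\colon U\to\mathbb R$ *has finite lower derivatives* if $f^\ell(x;h)\in\mathbb R$ for all $x\in U$, $h\in\mathbb R^N$.

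**Definition 1.1.** A *rule* $\Gamma$ assigns to each $v\ne0$ a nonempty convex set $\Gamma(v)\subset\mathbb R^N\setminus\{0\}$ so that $\Gamma(tv)=t\Gamma(v)$ for all real $t\neq0$, and the set $\{(v,h): v\in S,\ h\in\Gamma(v)\}$ is compact. We put $\Gamma(0)=\{0\}$.

**Definition 1.2.** A function $f\colon U\to\mathbb R$ is *$\Gamma$-stable with constant $L\geqslant0$* if it has finite lower derivatives and for all $y,z\in U$ there is *some* $h\in\Gamma(z-y)$ with
$$|f^\ell(z;h)-f^\ell(y;h)|\leqslant L\|z-y\|^2.\tag{1.1}$$
If (1.1) is required only for $y,z$ outside a Lebesgue null set, we call $f$ *almost $\Gamma$-stable*.

The rule $\Gamma(v)=\{v\}$ gives $\tilde\ell$-stability. In general, $h$ may depend on the pair $(y,z)$ and on $f$ in an arbitrary way. Put
$$d(v,w)=\min_{h\in\Gamma(v)}|\langle w,h\rangle|,\qquad Z=\{(v,w): d(v,w)=0\}.$$
The function $d$ is lower semicontinuous, so $Z$ is closed. With $C_0=\max\{\|h\|:h\in\Gamma(S)\}$ we have
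$$d(sv,tw)=|st|\,d(v,w),\qquad d(v,w+w')\leqslant d(v,w)+C_0\|v\|\|w'\|.\tag{1.2}$$
In particular, a function with a Lipschitz gradient is $\Gamma$-stable for every rule.

**Definition 1.3.** The rule $\Gamma$ is *degenerate* if there is a symmetric matrix $Q\ne0$ with $d(v,Qv)=0$ for all $v$. We put
$$\kappa(\Gamma)=\sup\{\|Q\|: Q \text{ symmetric},\ d(v,Qv)\leqslant\|v\|^2\text{ for all }v\}.$$

By compactness, $\kappa(\Gamma)<\infty$ exactly when $\Gamma$ is nondegenerate. Our goal is Theorem 4.1, which says that quadratic forms are the only obstruction. If $\Gamma$ is nondegenerate, then every almost $\Gamma$-stable function on an open convex set has a $\kappa(\Gamma)L$-Lipschitz gradient. If $\Gamma$ is degenerate, then some $\Gamma$-stable function is not $C^{1,1}$.

The closest results known to us differentiate along the line or curve on which the points lie. Kryštof and Zajíček [8] and Kryštof [7] determined on which convex sets uniform smoothness on all lines gives global $C^{1,\omega}$-smoothness. Boman [4] and Rainer [11] test regularity on smooth curves. Condition (1.1) does not restrict to a line when $h$ is transversal to it.

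If $\Gamma$ is single-valued and $f$ is locally Lipschitz, then (1.1) survives mollification, and the problem becomes linear algebra, as in the sup-norm estimates of de Leeuw and Mirkil [5]. For a set-valued rule, different translates of $f$ may satisfy (1.1) with different $h$, so this argument is unavailable. To our knowledge, this case has not been treated before. We handle it by an induction on subspaces, in which the Borsuk–Ulam theorem excludes all limits other than quadratic forms.

We recall that $\phi_k$ *epi-converges* to $\phi$ if the epigraphs converge in the sense of Kuratowski. Equivalently, $\liminf\phi_k(x_k)\geqslant\phi(x)$ whenever $x_k\to x$, and for each $x$ there are $x_k\to x$ with $\phi_k(x_k)\to\phi(x)$. Besides standard facts on convex functions (see [13]) and the Kuratowski–Ulam theorem (see [9]), we use the following two results.

**Lemma 1.1** [13, Chapters 4 and 7]. *Kuratowski convergence of closed (possibly empty) subsets of a Euclidean space is metrizable, and every sequence has a convergent subsequence. Hence the same holds for epi-convergence of lower semicontinuous functions with values in $[-\infty,\infty]$.*

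**Lemma 1.2** [10, Theorem 2.5]. *Let $\mu$ be a Radon measure on an open subset of $\mathbb R^m$. For $\mu$-almost every $p_0$ there are $r_k\to0+$ and $b_k>0$ such that the measures $A\mapsto b_k\mu(p_0+r_kA)$ converge weakly to a nonzero Radon measure on $\mathbb R^m$.*

## 2. Lipschitz properties of functions with finite lower derivatives

We begin with one variable. The category arguments of this section are of a classical type; compare [14], and [15] for functions continuous on all lines.

**Lemma 2.1.** *Let $u$ have finite lower derivatives on an open interval $I$.*

(i) *$u(t)=\liminf_{s\to t+}u(s)=\liminf_{s\to t-}u(s)$ for all $t\in I$. In particular, $u$ is lower semicontinuous, and a Lipschitz bound on $(a,b)$ extends to $[a,b]\subset I$.*

(ii) *Every nonempty relatively closed set $P\subset I$ meets an open interval $J\subset I$ such that $u$ is Lipschitz on $P\cap J$.*

(iii) *If $D$ is dense in $I$, then for each $t\in I$ there are $s_k\in D$ with $s_k\to t$ and $u(s_k)\to u(t)$.*

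(iv) *If $u$ is not $M$-Lipschitz on $I$, then on some open subinterval it is Lipschitz but not $M$-Lipschitz.*

**Proof.** Assertion (i) follows from the finiteness of $u^\ell(t;\pm1)$.

(ii) The sets
$$\{t\in I: u(s)\geqslant u(t)-n|s-t|\text{ for all }s\in I\text{ with }|s-t|<1/n\}$$
are closed in $I$ by (i), and they cover $I$. By Baire's theorem, one of them contains a nonempty set $P\cap J$, where $J$ is shorter than $1/n$. On this set $u$ is $n$-Lipschitz.

(iii) By lower semicontinuity, it suffices to show that $u\geqslant a$ on an open interval $I'\subset I$ whenever $u\geqslant a$ on $D\cap I'$. Suppose not, and let $P$ be the closure in $I'$ of $\{u<a\}\cap I'$. By (ii), there is an open interval $J\subset I'$ meeting $P$ such that $u$ is continuous on $P\cap J$. Shrinking $J$, we may assume $u<a$ on $P\cap J$. As $D$ is dense, $J\not\subset P$. So some component of $J\setminus P$ has an endpoint $t\in P\cap J$. Then (i) gives $u(t)\geqslant a$, a contradiction.

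(iv) Let $P\neq\emptyset$ be the closed set of points with no neighborhood on which $u$ is $M$-Lipschitz, and take $J$ from (ii). By (i), $u$ is $M$-Lipschitz on each compact interval in $J$ whose interior misses $P$. Splitting any other compact interval in $J$ at its first and last points of $P$, we see that $u$ is Lipschitz on $J$. Since $J$ meets $P$, it is not $M$-Lipschitz there. □

**Lemma 2.2.** *Let $f$ have finite lower derivatives on an open convex set $U$, and let $\Omega$ be the open set of points near which $f$ is Lipschitz. If $f$ is locally $M$-Lipschitz on $\Omega$, then $f$ is $M$-Lipschitz on $U$. In any case, $\Omega$ is dense in $U$.*

**Proof.** On an open box, Lemma 2.1 gives
$$f(x,t)=\sup_k\,\inf\{f(x,s): s\in\mathbb Q,\ |s-t|<1/k\}.$$
Hence $f$ is Borel, by induction on $N$.

Let $R$ be residual in a neighborhood of $x\in U$. By the Kuratowski–Ulam theorem in polar coordinates, $R$ is dense near $x$ in some line through $x$. So Lemma 2.1(iii) gives $x_k\in R$ with $x_k\to x$ and $f(x_k)\to f(x)$. Using the Kuratowski–Ulam theorem again, and passing to the limit first in $b$ and then in $a$, we obtain:

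$(*)$ if $|f(a)-f(b)|\leqslant n\|a-b\|$ holds residually in an open subset of $U\times U$, then it holds everywhere in that subset.

Let $A_n$ be the Borel set of all $(a,b)\in U\times U$ such that $|f(a)-f(b)|>M\|a-b\|$ and $f$ is $n$-Lipschitz on $\{a+s(b-a):s\in\mathbb Q\cap[0,1]\}$. For $s<t$, consider the linear isomorphism
$$T_{s,t}(a,b)=(a+s(b-a),\,a+t(b-a)).$$

We claim that each $A_n$ is meager. Otherwise $A_n$ is residual in a nonempty open set $O$; fix $(a_0,b_0)\in A_n\cap O$. Apply $(*)$ to the sets $T_{s,t}(O)$ with rational $0\leqslant s<t\leqslant1$. Together with Lemma 2.1, this shows that $f$ is $n$-Lipschitz on every segment $[a,b]$ with $(a,b)\in O$. Thus, near each point of $[a_0,b_0]$, $f$ is $n$-Lipschitz along all lines in $N$ fixed independent directions close to $b_0-a_0$. Hence $[a_0,b_0]\subset\Omega$, and $|f(a_0)-f(b_0)|\leqslant M\|a_0-b_0\|$. This contradicts $(a_0,b_0)\in A_n$.

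If $|f(a)-f(b)|>M\|a-b\|$, then Lemma 2.1(i) and (iv) give $T_{s,t}(a,b)\in A_n$ for some $n$ and some rational $s<t$. Such pairs therefore form a meager set, and by $(*)$ there are none.

Finally, on a ball disjoint from $\Omega$, the first assertion with $M=0$ would make $f$ constant, which is absurd. □

## 3. Smooth functions that are $\Gamma$-stable with constant zero

We fix a rule $\Gamma$ and start with its basic topological property.

**Lemma 3.1.** *If $W,W'$ are subspaces of $\mathbb R^N$ with $W\times W'\subset Z$, then $\dim W+\dim W'\leqslant N$.*

**Proof.** For each $v\in S$, some linear functional is positive on $\Gamma(v)$, and hence on $\Gamma(u)$ for $u$ near $v$. A partition of unity gives a continuous map $\xi_0\colon S\to\mathbb R^N$ with $\langle\xi_0(v),h\rangle>0$ for $h\in\Gamma(v)$. The odd map $\xi(v)=\xi_0(v)-\xi_0(-v)$ has the same property, so $(v,\xi(v))\notin Z$.

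Suppose that $\dim W>N-\dim W'$. Apply the Borsuk–Ulam theorem on $S\cap W$ to the projection of $\xi$ onto $W'^\perp$. It gives $v\in S\cap W$ with $\xi(v)\in W'$, a contradiction. □

Let $\mathcal F$ be the set of all $C^1$ functions on $\mathbb R^N$ such that
$$(z-y,\nabla f(z)-\nabla f(y))\in Z\quad\text{for all }y,z.$$
Call a function *proper* if it omits the value $-\infty$ and is not identically $+\infty$. Let $\mathcal L$ be the set of all proper epi-limits of sequences from $\mathcal F$. Both sets are invariant under the operations
$$\phi\mapsto c\,\phi(x_0+r\,\cdot)+a\qquad(c,r>0,\ a\text{ affine}),$$
and $-\mathcal F=\mathcal F$. By Lemma 1.1, $\mathcal L$ contains all proper epi-limits of its own members.

We write $p\in\partial\phi(x)$ if $p$ is a *proximal subgradient*. This means that $\phi(x)$ is finite and, for some $\lambda$ and all $u$ near $x$,
$$\phi(u)\geqslant\phi(x)+\langle p,u-x\rangle-\lambda\|u-x\|^2.$$
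The function $\delta_K$ equals $0$ on $K$ and $+\infty$ elsewhere, and $\phi^*(p)=\sup_x(\langle p,x\rangle-\phi(x))$.

**Lemma 3.2.** *If $f_k\in\mathcal F$ epi-converge to $\phi\in\mathcal L$ and $p\in\partial\phi(x)$, then there are $x_k\to x$ with $\nabla f_k(x_k)\to p$. Consequently, for every $\phi\in\mathcal L$,*
$$(z-y,q-p)\in Z\quad\text{whenever }p\in\partial\phi(y),\ q\in\partial\phi(z).\tag{3.1}$$

**Proof.** For large $\lambda$, the point $x$ is the only minimizer of $\phi-\langle p,\cdot\rangle+\lambda\|\cdot-x\|^2$ on a small closed ball centered at $x$. Let $x_k$ be a minimizer of the same expression with $f_k$ in place of $\phi$. Epi-convergence gives $x_k\to x$, so eventually $\nabla f_k(x_k)=p-2\lambda(x_k-x)$. As $Z$ is closed, (3.1) follows. □

In particular, if $\mathcal L$ contains a nonzero quadratic form on $\mathbb R^N$, then $\Gamma$ is degenerate. We will find such a form by rescaling conjugate functions. For a convex function $\psi$ on a Euclidean space $V$, a subgradient $x_0$ of $\psi$ at $p_0$, and numbers $c_k>0$, $r_k\to0+$, put
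$$\psi_k(p)=c_k\big(\psi(p_0+r_kp)-\psi(p_0)-r_k\langle x_0,p\rangle\big).\tag{3.2}$$
The next lemma is the usual blow-up of a map of bounded variation (see [1]), applied to $\nabla\psi$.

**Lemma 3.3.** *Let $\psi$ be finite, convex and not affine on an open ball of $V$. Then $p_0$ in this ball, $x_0$, $c_k$ and $r_k$ can be chosen so that $\psi_k$ converges locally uniformly on $V$ to a function $\theta$ of one of two forms:*

(a) *$\theta(p)=\frac12\langle Pp,p\rangle$, where $P\ne0$ is symmetric and positive semidefinite;*

(b) *$\theta(p)=\theta_0(\langle n,p\rangle)$, where $\|n\|=1$ and $\theta_0\colon\mathbb R\to\mathbb R$ is convex and not affine.*

**Proof.** The distributional Hessian is $D^2\psi=A\mu$, where $\mu=\Delta\psi\ne0$ is a Radon measure and $A(p)$ is positive semidefinite with trace one. Choose a $\mu$-Lebesgue point $p_0$ of $A$ at which Lemma 1.2 applies. For suitable $c_k,r_k$, the measures $\Delta\psi_k$ converge weakly to some $\nu\ne0$, and $D^2\psi_k\to A(p_0)\nu$.

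Let $m_k(R)$ be the mean of $\psi_k$ over the sphere of radius $R$. Since $\psi_k$ is convex and $\psi_k\geqslant0=\psi_k(0)$, the divergence theorem gives
$$m_k(R)\leqslant m_k(2R)-m_k(R)\leqslant C_R\,\Delta\psi_k(B(0,2R)).$$
So the $\psi_k$ are bounded in $L^1_{\rm loc}$. By convexity, a subsequence converges locally uniformly to some $\theta\geqslant0=\theta(0)$, and $D^2\theta=A(p_0)\nu$.

In orthonormal coordinates with $A(p_0)=\operatorname{diag}(a_i)$, we get $\theta=\sum\theta_i(p_i)$ and $\theta_i''(p_i)=a_i\nu$. If only one $a_i$ is nonzero, we have (b). If two are nonzero, then $\nu$ is a multiple of Lebesgue measure, and we have (a). □

**Lemma 3.4.** *Let $\phi$ be proper and lower semicontinuous on $V$, and let $\psi=\phi^*$ be finite near $p_0$. Suppose that the functions (3.2) converge locally uniformly to a finite function $\theta$. Put*
$$\phi_k(x)=c_k\big(\phi(u)-\langle p_0,u\rangle+\psi(p_0)\big),\qquad u=x_0+\frac{x}{c_kr_k},$$
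*and let $\phi_\infty$ be the epi-limit of a subsequence. Then $\phi_\infty$ is proper, and $p\in\partial\phi_\infty(\nabla\theta(p))$ whenever $\theta$ is differentiable at $p$. If $\theta$ is a quadratic form, then $\phi_\infty=\theta^*$.*

**Proof.** A computation gives $\phi_k^*=\psi_k$. Hence $\phi_\infty\geqslant\langle p,\cdot\rangle-\theta(p)$ for every $p$, that is, $\phi_\infty\geqslant\theta^*$.

Let $\theta$ be differentiable at $p$, and choose $p_k\to p$ such that $\psi_k$ is finite near $p_k$ and differentiable at $p_k$. Then $\phi_k-\langle p_k,\cdot\rangle$ is coercive and attains its minimum. Any minimizer is a subgradient of $\psi_k$ at $p_k$, so it equals $\nabla\psi_k(p_k)$. These points converge to $\nabla\theta(p)$, and therefore
$$\phi_\infty(\nabla\theta(p))\leqslant\langle p,\nabla\theta(p)\rangle-\theta(p).$$
So $\phi_\infty$ touches its affine minorant $\langle p,\cdot\rangle-\theta(p)$ at $\nabla\theta(p)$, and agrees with $\theta^*$ there. For a quadratic form, $\theta^*=+\infty$ outside the range of $\nabla\theta$. □

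The following proposition is the heart of the paper. Its first step follows the idea of Jensen's lemma [6] and produces a generalized quadratic form in the sense of Rockafellar [12], which may be finite only on a subspace. The remaining steps enlarge that subspace.

**Proposition 3.1.** *If $\Gamma$ is nondegenerate, then every $f\in\mathcal F$ is affine.*

**Proof.** Suppose that $f\in\mathcal F$ is not affine.

*Step 1: $\delta_E\in\mathcal L$ for some subspace $E\ne\mathbb R^N$.*

By the invariance of $\mathcal F$, we may assume that $f(0)=0$ and $f(\pm e)=2\varepsilon>0$ for some $e\in S$. Put
$$\chi(x)=\varepsilon\langle x,e\rangle^2-\lambda\big(\|x\|^2-\langle x,e\rangle^2\big),$$
with $\lambda$ so large that $f-\chi>0$ on $S$. Let $K=\bar B(0,1)$ and $\psi=(f-\chi+\delta_K)^*$. For small $p$, the supremum defining $\psi(p)$ is attained only in the interior of $K$.

By Alexandrov's theorem, $\psi$ has a second-order expansion at one such point $p_0$, with quadratic part $\theta(p)=\frac12\langle Pp,p\rangle$. The point $x_0=\nabla\psi(p_0)$ is interior to $K$. Apply Lemma 3.4 with $c_k=r_k^{-2}$. The term coming from $\delta_K$ eventually vanishes on every bounded set. So, along a subsequence and for suitable affine $a_k$, the functions $r_k^{-2}f(x_0+r_k\cdot)+a_k$ epi-converge to $\chi+\theta^*$. Thus $\chi+\theta^*\in\mathcal L$.

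If $P$ were invertible, this would be a quadratic form on $\mathbb R^N$, positive at $e$, and $\Gamma$ would be degenerate. So the range $E$ of $P$ is not $\mathbb R^N$. As $j\to\infty$, the functions $(\chi+\theta^*)/j$ epi-converge to $\delta_E$.

From now on, let $E\neq\mathbb R^N$ have the largest possible dimension among subspaces with $\delta_E\in\mathcal L$. Put $V=E^\perp$, and denote by $x'$ the orthogonal projection of $x$ onto $V$.

*Step 2: there is $\phi\in\mathcal L$ of the form $\phi(x)=\bar\phi(x')$, and a unit vector $n\in V$, such that*
$$\bar\phi\geqslant0=\bar\phi(0),\qquad \bar\phi(n)\leqslant1,\qquad \bar\phi(x)\geqslant\|x\|\ \text{ for }x\in V,\ \|x\|>1.\tag{3.3}$$

Let $f_k\in\mathcal F$ epi-converge to $\delta_E$, and let $x_k$ minimize $f_k+\|\cdot\|^2$ on $\bar B(0,2)$. Then $x_k\to0$ and $f_k(x_k)\to0$. Replace $f_k$ by $f_k(x_k+\cdot)-f_k(x_k)+2\langle x_k,\cdot\rangle$. The new functions still epi-converge to $\delta_E$, and for large $k$,
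$$f_k(0)=0,\qquad\nabla f_k(0)=0,\qquad f_k(x)\geqslant-\|x\|^2\ \text{ for }\|x\|\leqslant1.$$

Let $z_k$ maximize $\|x'\|$ over the compact set
$$\{x:\ \|x\|\leqslant1,\ \|x\|\leqslant2\|x'\|,\ f_k(x)\leqslant\|x'\|\},$$
and put $s_k=\|z_k'\|$. We have $s_k>0$, because this set contains all sufficiently short vectors of $V$. We have $s_k\to0$, because $\delta_E$ is finite at each cluster point of $(z_k)$.

Passing to a subsequence, let $g_k=f_k(s_k\cdot)/s_k$ epi-converge to $\phi$, and let $z_k/s_k\to z$. Since $g_k(x)\geqslant-s_k\|x\|^2$ for $\|x\|\leqslant1/s_k$, we get $\phi\geqslant0=\phi(0)$, so $\phi\in\mathcal L$. Moreover, $\|z'\|=1$ and $\phi(z)\leqslant1$. If $u_k\to x\in V$ and $\|x\|>1$, then the maximality of $s_k$ gives $g_k(u_k)>\|u_k'\|$ for large $k$. Hence $\phi(x)\geqslant\|x\|$. It remains to show that $\phi$ is invariant under translations by $E$; we can then take $n=z'$.

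Let $q$ be a proximal subgradient of $\phi$ at some point. By Lemma 3.2,
$$q=\lim\nabla g_k(u_k)=\lim\nabla f_k(s_ku_k)$$
for a convergent sequence $(u_k)$, and $s_ku_k\to0$. On the other hand, $p\in\partial\delta_E(y)$ for all $y\in E$ and $p\in V$. So Lemma 3.2 also gives $y_k\to y$ with $\nabla f_k(y_k)\to p$. Therefore $(y,p-q)\in Z$. By (1.2) and closedness, $E\times(V+\mathbb Rq)\subset Z$, and Lemma 3.1 forces $q\in V$.

Now consider the locally Lipschitz functions $\phi_\lambda(x)=\min_u(\phi(u)+\lambda\|u-x\|^2)$. Where $\nabla\phi_\lambda(x)$ exists, it is a proximal subgradient of $\phi$ at a minimizer $u$, so it lies in $V$. Hence $\phi_\lambda$ is invariant under $E$. So is $\phi=\sup_{\lambda>0}\phi_\lambda$.

*Step 3: the contradiction.*

By (3.3), the function $\psi=\bar\phi^*$ is finite on the open unit ball of $V$, and $\psi\geqslant0=\psi(0)$.

Suppose first that $\psi$ is affine on this ball. Then it vanishes there, so $\bar\phi\geqslant\|\cdot\|$ on $V$ and $\bar\phi(n)=1$. Consequently, $n\in\partial\phi(n+t)$ for all $t\in E$, and $p\in\partial\phi(0)$ for all $p\in V$ with $\|p\|\leqslant1$. By (3.1), $(n+t,n-p)\in Z$. Real multiples of the vectors $n-p$ are dense in $V$. Hence $(E+\mathbb Rn)\times V\subset Z$, contrary to Lemma 3.1.

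So $\psi$ is not affine on the ball. Apply Lemmas 3.3 and 3.4 to $\bar\phi$. They give $\theta$ and a function $\bar\phi_\infty$ on $V$ such that $\phi_\infty(x)=\bar\phi_\infty(x')$ belongs to $\mathcal L$.

In case (b), write $\theta=\theta_0(\langle n_0,\cdot\rangle)$, and choose $\sigma_1<\sigma_2$ with $\theta_0'(\sigma_1)<\theta_0'(\sigma_2)$. Every $p\in V$ with $\langle n_0,p\rangle=\sigma_i$ belongs to $\partial\phi_\infty(\theta_0'(\sigma_i)n_0+t)$ for all $t\in E$. By (3.1), (1.2) and closedness, $(E+\mathbb Rn_0)\times V\subset Z$. This again contradicts Lemma 3.1.

In case (a), $\phi_\infty(x)=\theta^*(x')$, which is finite exactly on $E'=E+P(V)$. Since $P\neq0$, we have $\dim E'>\dim E$. The functions $\phi_\infty/j$ epi-converge to $\delta_{E'}$, so the maximality of $E$ gives $E'=\mathbb R^N$. Then $\phi_\infty$ is a nonzero quadratic form on $\mathbb R^N$, and $\Gamma$ is degenerate. This contradiction completes the proof. □

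## 4. Differentiability properties of $\Gamma$-stable functions

To pass from smooth functions to Lipschitz ones, we consider set-valued maps $G$ from an open convex set $U$ to $\mathbb R^N$ which satisfy
$$d(z-y,q-p)\leqslant L\|z-y\|^2\quad\text{whenever }p\in G(y),\ q\in G(z).\tag{4.1}$$

**Lemma 4.1.** *Let $G$ satisfy (4.1) and have nonempty values on a dense subset of $U$. Let $0<r<R$ and $B(x,R)\subset U$. If $G(B(x,r))\subset\bar B(p_0,\omega)$, then*
$$G(B(x,R))\subset\bar B\big(p_0,C(\omega+Lr)\big),$$
*where $C$ depends only on $\Gamma$ and $R/r$.*

**Proof.** By Lemma 3.1, for each $w\in S$ there is $v\in S$ with $d(v,w)>0$. By lower semicontinuity and compactness, there is $\eta\in(0,1)$ with the following property: for each $w\in S$, some $v\in S$ satisfies $d(u,w)\geqslant\eta$ for all $u\in B(v,\eta)$. By iteration, it suffices to treat the case $R\leqslant r(1-\eta^2/16)^{-1/2}$.

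Let $z\in B(x,R)$, $q\in G(z)$, $q\ne p_0$, and choose $v$ for $w=(q-p_0)/\|q-p_0\|$. Some $u\in B(v,\eta)$ satisfies $|\langle u,z-x\rangle|\geqslant\frac\eta2\|z-x\|$. As $\|u\|\leqslant2$, the line $z+\mathbb Ru$ meets $B(x,r)$. Hence the open set
$$B(x,r)\cap\{z+tu:t\ne0,\ u\in B(v,\eta)\}$$
is nonempty, and it contains a point $y$ with some $p\in G(y)$. By (1.2) and (4.1),
$$\tfrac\eta2\|z-y\|\,\|q-p_0\|\leqslant d(z-y,q-p_0)\leqslant\|z-y\|\big(L\|z-y\|+C_0\omega\big).$$
Since $0<\|z-y\|\leqslant3r$, the lemma follows. □

Two consequences will be used. If such a map $G$ is bounded on some ball, then it is locally bounded on $U$, by a chain of balls. If $L=0$, $U=\mathbb R^N$, and $G$ takes just one value on some ball, then it takes just one value altogether; in that case we call it *constant*.

An *$L$-field* on $U$ is a locally bounded map $G$ with nonempty values and relatively closed graph which satisfies (4.1) and has a *potential*. By a potential we mean a locally Lipschitz function $f$ such that, for every closed ball $K\subset U$, we have $\nabla f\in\operatorname{conv}G(K)$ almost everywhere in $K$. A single-valued field is continuous; its potential is then $C^1$, and $\nabla f=G$.

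**Lemma 4.2.** *Let $G$ be an $L$-field on $U$. Let $x_k$ converge in $U$, $r_k\to0+$ and $p_k\in G(x_k)$. Suppose that $\omega_k=\operatorname{diam}G(\bar B(x_k,r_k))>0$ and $Lr_k/\omega_k\to0$. Then, along a subsequence, the graphs of*
$$G_k(x)=\frac{G(x_k+r_kx)-p_k}{\omega_k}$$
*converge to the graph of a nonconstant $0$-field $G'$ on $\mathbb R^N$.*

**Proof.** The map $G_k$ is an $(Lr_k/\omega_k)$-field, bounded by $1$ on the unit ball. By Lemma 4.1, the $G_k$ are uniformly bounded on each bounded set for large $k$. Take a Kuratowski limit $G'$ of a subsequence of their graphs (closed up in $\mathbb R^N\times\mathbb R^N$). It is locally bounded, has nonempty values and satisfies (4.1) with $L=0$. Also $\operatorname{diam}G'(\bar B(0,1))\geqslant1$.

Normalize the potentials of $G_k$ to vanish at $0$. Along a further subsequence they converge locally uniformly, and their gradients converge weakly$^*$ on each closed ball $K$. The sets $G_k(K)$ eventually lie in any neighborhood of the compact set $G'(K)$. Hence the limit function is a potential of $G'$. □

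We call $G'$ a *blow-up* of $G$.

**Lemma 4.3.** *If $\Gamma$ is nondegenerate, then every $0$-field on $\mathbb R^N$ is constant.*

**Proof.** By Lemma 3.1 and compactness, there are $v_1,\dots,v_m\in S$ such that the open cones $\Xi_j=\{w:d(v_j,w)>0\}$ cover $\mathbb R^N\setminus\{0\}$. Let $J(G)$ be the set of those $j$ for which some difference of two values of $G$ lies in $\Xi_j$. This set is nonempty if $G$ is not constant. As the cones are open, $J(G')\subset J(G)$ for every blow-up $G'$ of $G$.

Suppose that nonconstant $0$-fields on $\mathbb R^N$ exist, and choose one, $G$, with $J(G)$ minimal. By Proposition 3.1, it is not single-valued. So $\omega=\operatorname{diam}G(x_0)>0$ for some $x_0$. Take a blow-up $G'$ with $x_k=x_0$ and a fixed $p_k=p_0$. Then $\omega_k\to\omega$, and all values of $G'$ lie in $(G(x_0)-p_0)/\omega\subset G'(0)$. Hence
$$(y,p-q)\in Z\quad\text{for all }p\in G'(y)\text{ and all values }q\text{ of }G'.\tag{4.2}$$

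Fix $j\in J(G')$. By Lemma 4.1, $G'$ is not constant on any ball, so it has a blow-up $G''$ with $x_k=v_j$. Each difference $w$ of two values of $G''$ is a limit of multiples of vectors $p-q$ as in (4.2), with $y\to v_j$. Thus $(v_j,w)\in Z$, and $j\notin J(G'')$. This contradicts the minimality of $J(G)$. □

We can now prove the main result.

**Theorem 4.1.** *Let $\Gamma$ be a rule on $\mathbb R^N$.*

(a) *Suppose that $\Gamma$ is nondegenerate. If $f$ is almost $\Gamma$-stable with constant $L$ on an open convex set $U$, then $f$ is differentiable on $U$ and*
$$\|\nabla f(z)-\nabla f(y)\|\leqslant\kappa(\Gamma)L\,\|z-y\|\qquad(y,z\in U).$$
*The factor $\kappa(\Gamma)$ cannot be lowered.*

(b) *If $\Gamma$ is degenerate, then there is a $\Gamma$-stable $C^1$ function on $\mathbb R^N$ which is not $C^{1,1}$ on any neighborhood of the origin.*

**Proof.** (a) By Lemma 2.2, the open set $\Omega$ of points near which $f$ is Lipschitz is dense in $U$. Let $D$ consist of those points of $\Omega$ at which $f$ is differentiable and which lie outside the exceptional null set. By Rademacher's theorem, $D$ has full measure in $\Omega$, so it is dense in $U$.

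The map equal to $\{\nabla f\}$ on $D$ and empty elsewhere satisfies (4.1), and it is bounded on some ball. By Lemma 4.1, it is bounded on every ball $B$ with compact closure in $U$, say by $M$. Then $f$ is locally $M$-Lipschitz on $B\cap\Omega$, and hence on $B$ by Lemma 2.2. Thus $\Omega=U$. The closure of the graph of $\nabla f|_D$ defines an $L$-field $G$ with potential $f$.

On each compact subset of $U$, the ratio $\operatorname{diam}G(\bar B(x,r))/r$ is bounded for small $r$, uniformly in $x$. Otherwise Lemma 4.2 would give a nonconstant $0$-field, contrary to Lemma 4.3. So $G$ is single-valued and locally Lipschitz, and $f$ is $C^{1,1}$.

At almost every $y$, the map $\nabla f$ has a symmetric derivative $Q$. Putting $z=y+tv$ in (4.1) and letting $t\to0$, we get $d(v,Qv)\leqslant L\|v\|^2$ for all $v$. Hence $\|Q\|\leqslant\kappa(\Gamma)L$, and the estimate follows from the convexity of $U$. Quadratic forms show that it is optimal.

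(b) Let $Q\ne0$ be symmetric with $d(v,Qv)=0$ for all $v$. We use the logarithmic example familiar from the linear theory:
$$f(x)=\tfrac12\langle Qx,x\rangle\log\|x\|,\qquad f(0)=0.$$
Its gradient is $(\log\|x\|)Qx$ plus a Lipschitz map. If $\|y\|\leqslant\|z\|$ and $z\neq0$, then $\|y\|\log(\|z\|/\|y\|)\leqslant\|z-y\|$, where the left side is $0$ for $y=0$. Therefore
$$\nabla f(z)-\nabla f(y)=(\log\|z\|)\,Q(z-y)+w,\qquad\|w\|\leqslant C\|z-y\|.$$
By (1.2), $f$ is $\Gamma$-stable with constant $C_0C$. However, $\|\nabla f(z)\|/\|z\|$ is unbounded near $0$. □

For $\Gamma(v)=\{v\}$ we have $\kappa(\Gamma)=1$, and we recover the theorem of [3]. The first corollary shows exactly what is lost when the chord is only known up to an angle.

**Corollary 4.1.** *Let $N\geqslant2$, $L\geqslant0$ and $0\leqslant\vartheta<\pi/2$. Let $f$ have finite lower derivatives on an open convex set $U$. The following are equivalent:*

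(i) *for all distinct $y,z\in U$ there is $h\in S$, making an angle at most $\vartheta$ with $z-y$, such that $|f^\ell(z;h)-f^\ell(y;h)|\leqslant L\|z-y\|$;*

(ii) *$f$ is differentiable and $\nabla f$ is $(L/\cos\vartheta)$-Lipschitz on $U$.*

**Proof.** Condition (i) implies $\Gamma$-stability with constant $L$ for
$$\Gamma(v)=\{h:\|h\|\leqslant\|v\|,\ \langle h,v\rangle\geqslant\|v\|^2\cos\vartheta\}.$$
If $Qv=\lambda v$ and $v\in S$, then $d(v,Qv)=|\lambda|\cos\vartheta$. So $\kappa(\Gamma)\leqslant1/\cos\vartheta$, and Theorem 4.1 gives (ii).

Conversely, assume (ii) and let $w=\nabla f(z)-\nabla f(y)\neq0$. Turning the direction of $z-y$ by at most $\vartheta$, we obtain $h\in S$ whose angle with the line $\mathbb Rw$ is at least $\vartheta$. Then $|\langle w,h\rangle|\leqslant\|w\|\cos\vartheta\leqslant L\|z-y\|$. □

For $\vartheta=\pi/2$, every differentiable function satisfies (i) with $L=0$, so the range of angles is optimal. Nevertheless, a nondegenerate rule may prescribe directions far from the chord.

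**Corollary 4.2.** *Let $A$ be an invertible real $N\times N$ matrix, $0\leqslant\rho<1/\|A^{-1}\|$, and $\Gamma(v)=\bar B(Av,\rho\|v\|)$.*

(a) *For $\rho=0$, all $\Gamma$-stable functions are $C^{1,1}$ if and only if $\lambda+\lambda'\neq0$ for all complex eigenvalues $\lambda,\lambda'$ of $A$.*

(b) *For $N=2$, all $\Gamma$-stable functions are $C^{1,1}$ if and only if $2\rho<|\operatorname{tr}A|$.*

**Proof.** (a) The rule is degenerate exactly when Lyapunov's operator $Q\mapsto A^{T}Q+QA$ on symmetric matrices is singular. Its eigenvalues are the sums $\lambda+\lambda'$.

(b) Suppose that $Q\ne0$ witnesses degeneracy. If its range were a line $\mathbb Rn$, we would have $\mathbb R^2\times\mathbb Rn\subset Z$, contrary to Lemma 3.1. So $Q$ is invertible, and its orthonormal eigenvectors $e_1,e_2$ satisfy $d(e_i,e_i)=0$. This means that $|\langle Ae_i,e_i\rangle|\leqslant\rho$, whence $|\operatorname{tr}A|\leqslant2\rho$.

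Conversely, let $|\operatorname{tr}A|\leqslant2\rho$, and put $A_0=A-\frac12(\operatorname{tr}A)I$. Then $A_0v\in\Gamma(v)$ for all $v$; in particular, $A_0\neq0$. If $J$ is the rotation by a right angle, then $Q=JA_0$ is symmetric and $\langle Qv,A_0v\rangle=0$. So $\Gamma$ is degenerate. □

**Remark 1.** The finiteness of the lower derivatives cannot be omitted in Theorem 4.1(a): changing one value of a smooth function does not affect (1.1) at the other points.

**Remark 2.** The convexity of $\Gamma(v)$ and the condition $0\notin\Gamma(v)$ enter the proof of Theorem 4.1 only through Lemma 3.1. They can therefore be replaced by the conclusion of that lemma. We do not know whether they can be dropped altogether.
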